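# Lazy Bregman Proximal Method: Nonlinear Monotone Variational Inequalities on Simplices in $\tilde O(d+\sqrt d\,L/\varepsilon)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits several machines must exchange to solve a variational inequality whose operator is the average of their local operators. We give a randomized method for any monotone operator that is $L$-Lipschitz from $\ell_1$ to $\ell_\infty$ on a simplex, or a product of two simplices, in $\mathbb R^d$. With shared random coins and exact local arithmetic, it reaches gap $\varepsilon$ using $\tilde O(d+\sqrt d\,L/\varepsilon)$ bits per client, counting both directions. It keeps the $\tilde O(L/\varepsilon)$ rounds and operator calls of Mirror Prox and assumes no relation between the local operators. For $d\ge (L/\varepsilon)^2$ the whole run costs $\tilde O(d)$ bits, which is optimal up to logarithms. The bit bound extends to standard-form polytopes inside the simplex, with polylogarithmic dependence on their conditioning, if the operator is monotone and Lipschitz on the whole simplex. For affine operators under $\delta$-similarity, $L$ can be replaced by $\delta$, provided that the server's operator is monotone and is known to all machines or can be broadcast for free.

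## 1 Introduction

Monotone variational inequalities (VIs) include convex minimization and convex-concave saddle point problems (SPPs). We consider the distributed problem

$$\text{find } z^*\in Z:\quad \langle F(z^*),z-z^*\rangle\ge0\quad\forall z\in Z,\qquad F=\frac1m\sum_{i=1}^mF_i. \tag{1}$$

Machine $i$ holds $F_i$. Machine 1 is the server and the others are clients. Accuracy is measured by

$$\mathrm{Gap}(u)=\max_{z\in Z}\langle F(z),u-z\rangle .$$

Our main case is the probability simplex $\Delta_d$, or a product of two simplices. It covers games with nonlinear payoffs. It also covers $\ell_1$-constrained regression, since an $\ell_1$ ball is a linear image of a simplex.

Distributed Mirror Prox [18, 19] solves (1) in $\tilde O(L/\varepsilon)$ rounds and sends a $d$-dimensional vector in each. We ask whether the dimension and the number of iterations have to multiply.

### 1.1 Similarity

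Beznosikov, Dvinskikh, Bylinkin, Semenov and Gasnikov [1] reduce the number of iterations. If $F-F_1$ is $\delta$-Lipschitz, their method PAUS needs $\tilde O(\delta/\varepsilon)$ rounds on the simplex, and so $\tilde O(d\delta/\varepsilon)$ numbers per client. For $n$ i.i.d. samples per machine, they quote $\delta\sim L/\sqrt n$ for quadratic losses and $\delta\sim L\sqrt{d/n}$ otherwise. The second estimate promises no saving when $d\ge n$, although high dimension is the reason for using entropic geometry.

We show that the communication volume of PAUS with $\delta=L/\sqrt d$ can be attained for arbitrary data. By the second estimate, obtaining this much similarity from statistics would take $n\sim d^2$ samples per machine.

### 1.2 Related works

**Similarity and compression.** Euclidean round complexity under similarity is studied in [3, 14]. For $\mu$-strongly monotone Euclidean problems, adding compression reduces the uplink to $\tilde O(d+d\delta/(\sqrt m\,\mu))$ numbers per client, which is optimal for random sparsifiers [2]. That saving comes from averaging over many machines. The saving in our main theorem is present already for two.

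**Matrix games.** Sampling methods for bilinear games go back to [9], and sampling from a difference of iterates is due to [6]. Karmarkar, O'Carroll and Sidford [12] solve bilinear games with $\tilde O((L/\varepsilon)^{2/3})$ matrix-vector products, matching the deterministic lower bound of [13]. A distributed implementation sends $\tilde O(d(L/\varepsilon)^{2/3})$ numbers.

**Borrowed techniques.**

- Regularizing around several past points to control total movement is the idea of the prox multi-point method [12], the closest precursor of our update.
- Dyadic lazy updates, and their detection by sketches [7, 21], come from interior point methods [4, 16].
- Entropy plus a logarithmic barrier was used for bandits in [5].
- Evaluating a smooth saddle function at a randomly sparsified point, following Maurey, appears in [8].
- We also use the reflected step [17], sliding [15] and the regret vector of [20].

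### 1.3 Contribution

- **Nonlinear VIs (Theorem 3.5).** Every monotone $L$-Lipschitz VI on one or two simplices can be solved with $\tilde O(d+\sqrt d\,L/\varepsilon)$ bits per client in $\tilde O(L/\varepsilon)$ rounds. Up to logarithms, this divides the traffic of Mirror Prox by $\min\{\sqrt d,L/\varepsilon\}$ at no cost in rounds or operator calls.
- **Polytopes and similarity (Theorem 4.1).** A monotone affine part of the operator that is known to all machines affects the bit count only through logarithms, as long as the remaining part is monotone or affine. The same holds for known linear constraints. For affine VIs under $\delta$-similarity, this gives an uplink of $\tilde O(d+\sqrt d\,\delta/\varepsilon)$ bits.
- **Optimality in high dimension (Proposition 3.6).** A standard reduction shows that every protocol needs $\Omega(d)$ bits. The two bounds are therefore optimal up to logarithms when $d\ge(L/\varepsilon)^2$ and $d\ge(\delta/\varepsilon)^2$, respectively. We do not prove that their second terms are necessary.

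**Paper organization.** Section 2 fixes the model and two tools. Section 3 presents the method and the main theorem. Section 4 treats polytopes and similarity. The longer proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Inequalities between vectors are coordinatewise, and $\|A\|_{\max}$ is the largest absolute entry of $A$. An operator is $L$-Lipschitz if $\|F(u)-F(v)\|_\infty\le L\|u-v\|_1$. The letter $C$ denotes absolute constants. The symbol $\tilde O$ hides powers of logarithms of $d$, $m$, the inverse failure probability $1/\beta$, and the ratios of the problem constants to $\varepsilon$.

The machines share random coins and compute locally with exact real numbers. Messages are finite bit strings. In one round the clients write to the server and the server replies. The cost of a protocol is the largest number of bits on one client's link, in both directions unless stated otherwise.

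**Assumption 2.1.** The set $Z\subset\mathbb R^d$ is a simplex or a product of two simplices. On $Z$, the operator $F$ is monotone, $L$-Lipschitz, and satisfies $\|F\|_\infty\le M$.

Nothing is required of the individual operators $F_i$.

**Distance generating function.** On the positive orthant we use

$$w(z)=\sum_j\Big(z_j-\frac1d\Big)\log(dz_j).$$

Put $s_j=\log(dz_j)$ and $\phi(s)=s+1-e^{-s}$, so that $\nabla w(z)_j=\phi(s_j)$. The inverse map acts coordinatewise by $\psi(\theta)=e^{\phi^{-1}(\theta)}/d$. For scalars $\theta=\phi(s)$ and $z=\psi(\theta)$,

$$\psi'(\theta)=\frac z{\phi'(s)}\le z,\qquad z\phi'(s)=z+\frac1d,\qquad -1\le(\log\phi')'\le0. \tag{2}$$

Hence $\psi$ is increasing and convex, and $\psi(\theta+x)\le e^x\psi(\theta)$ for $x\ge0$.

Let $h(x)=e^x-1-x$. The Bregman divergence of $w$ is $V=\sum_jV_j$, where

$$V_j(u,z)=u_j\,h\big(\log(z_j/u_j)\big)+\tfrac1d\,h\big(\log(u_j/z_j)\big).$$

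Since $h(x)\ge\min\{1,x^2\}/3$, we have

$$V_j(u,z)\ge\tfrac13\big(u_j+\tfrac1d\big)\min\{1,\log^2(u_j/z_j)\}. \tag{3}$$

Pinsker's inequality for unnormalized vectors and the bound $h(x)\ge e^x/2-1$ give

$$\|u-z\|_1^2\le2\max\{\|u\|_1,\|z\|_1\}V(u,z),\qquad \|z\|_1\le2V(u,z)+2\|u\|_1. \tag{4}$$

**Definition 2.2 (Sampling).** Fix $\rho\in(0,1]$ and $K\ge1$, and let $N=\lceil\rho^2K\rceil$. A pair $(a,y)$ is *admissible* if $0<y\le a\le(1+\rho)y$. Its *sample* is

$$\hat a=y+\frac1N\sum_{\alpha=1}^NX_\alpha,\qquad X_\alpha=\|y\|_1\Big(\frac{a_{j_\alpha}}{y_{j_\alpha}}-1\Big)e_{j_\alpha},$$

where $j_1,\dots,j_N$ are independent with law $y/\|y\|_1$.

Then $\hat a>0$, $\mathbb E\hat a=a$ and $\|\hat a\|_1\le2\|a\|_1$. If $y$ is public, forming $\hat a$ requires only $N$ coordinates of $a$.

**Lemma 2.3.** Let $G$ be 1-Lipschitz on the positive orthant and put $\bar G(a,y)=\mathbb E\,G(\hat a)$. For admissible pairs:

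(a) $\|\bar G(a,y)-\bar G(a',y')\|_\infty\le\|a-a'\|_1+6\|y-y'\|_1$.

(b) $|\mathbb E\langle G(\hat a),\hat a-a\rangle|\le4\|a\|_1^2/K$.

(c) If a real function $\Psi$ is $D$-Lipschitz in $\ell_1$ on $\{v>0:\|v\|_1\le2\|a\|_1\}$, then $\Psi(\hat a)-\mathbb E\Psi(\hat a)$ is sub-Gaussian with variance proxy $D^2\|a\|_1^2/K$.

The proof is in Appendix A.1. For nonlinear $G$, the value $G(\hat a)$ is a biased estimate of $G(a)$. We never need to bound this bias, because (b) lets us use monotonicity at $\hat a$ itself.

## 3 Monotone case

### 3.1 Main algorithm

We first work on the positive orthant, with a distributed operator $G=\frac1m\sum_iG_i$ and a public affine operator $S$. The main theorem uses only $S=0$ and $\kappa=1$. General $S$ is needed in Section 4.

Let $\kappa$ and $K$ be powers of two and let $T=\kappa K$. For a sufficiently small absolute constant $c>0$, set

$$\lambda=\Big\lceil\log_2\frac{64dT}\beta\Big\rceil,\quad \gamma=\frac c{\lambda^5},\quad \rho=\min\Big\{\frac c{\lambda^3},\frac{d^{1/4}}{\sqrt K}\Big\},\quad \tau=\frac\rho{8\lambda},\quad \zeta=\frac c{\lambda^3T},\quad \Lambda=20\lambda^2 .$$

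Constants written $C$ do not depend on $c$.

**Assumption 3.1.**

- $G$ is 1-Lipschitz and $\|G(z)\|_\infty\le1+\|z\|_1$.
- $S$ is affine, monotone and $\kappa$-Lipschitz, and $\|S(0)\|_\infty\le\kappa$.
- There is $z^*\ge0$ with $\|z^*\|_1\le2$ such that every admissible pair satisfies

$$\langle S(a)+\bar G(a,y),a-z^*\rangle\ge-(1+4\|a\|_1^2)/K. \tag{5}$$

For $1\le t\le T$, let $P(t)=\{t-2^\ell:\ 2^\ell\text{ divides }t\}$. We call $(t-2^\ell,t)$ an *edge* of level $\ell$. There are at most $\lambda$ levels and fewer than $2T$ edges. By dyadic decomposition, any two times $t'<t$ are joined by an increasing path of at most $2\lambda$ edges.

A superscript $i$ marks a vector stored on machine $i$. The same symbol without $i$ denotes the average over the machines. We put $z^t=\psi(\theta^t)$ and $s^t=\phi^{-1}(\theta^t)$. No machine knows these two vectors, but all know the approximations $\bar s^t$ and $\bar z^t=e^{\bar s^t}/d$.

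**Algorithm 1 (Lazy Prox).**

Set $\theta^{0,i}=\bar s^0=0$, $x^{-1,i}=x^{0,i}=a^0=\mathbf 1/d$ and $y^0=e^{-\rho/3}a^0$. Draw the sample $\hat a^0$ and set $g^{-1,i}=g^{0,i}=G_i(\hat a^0)$.

In stage $k=1,\dots,K$, perform steps 1–3 for $t=(k-1)\kappa+1,\dots,k\kappa$, and then step 4.

1. Each machine computes
$$f^{t,i}=\frac\gamma\kappa\big[2S(x^{t-1,i})-S(x^{t-2,i})+2g^{k-1,i}-g^{k-2,i}\big],\qquad \theta^{t,i}=\frac1{|P(t)|}\Big(\sum_{p\in P(t)}\theta^{p,i}-f^{t,i}\Big),$$
and rounds the entries of $\theta^{t,i}$ to the nearest multiples of $\zeta$.
2. Coordinate $j$ is *refreshed* if $|s_j^t-s_j^p|\ge\tau$ for some $p\in P(t)$. In that case $\bar s_j^t=s_j^t$. Otherwise $\bar s^t_j=\bar s_j^{t-1}$.
3. With $\bar\theta^t=\phi(\bar s^t)$, each machine computes $x_j^{t,i}=\bar z_j^t+\psi'(\bar\theta_j^t)(\theta_j^{t,i}-\bar\theta_j^t)$ for all $j$.
4. Let $a^k$ and $y^k$ be the averages of $x^t$ and $e^{-\rho/3}\bar z^t$ over the stage. Draw the sample $\hat a^k$ of $(a^k,y^k)$. Each machine computes $g^{k,i}=G_i(\hat a^k)$.

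Only steps 2 and 4 need communication. Their cost is governed by the total movement

$$\mathcal V_n=\sum_{t\le n}\sum_{p\in P(t)}V(z^t,z^p).$$

The edges make $\mathcal V_n$ count movement on every time scale. The barrier part of $w$ makes it count small coordinates as well as large ones. The next lemma shows that $\mathcal V_n$ also controls all errors caused by laziness.

**Lemma 3.2.**

(a) For all $t$, we have $\|s^t-\bar s^t\|_\infty\le\rho/4$ and $(1-C\rho^2)z^t\le x^t\le z^t$. The pairs $(a^k,y^k)$ are admissible.

(b) If $t'<t$ and $\|z^n\|_1\le\Lambda$ for all $n\le t$, then
$$\|x^t-x^{t'}\|_1^2+\|\bar z^t-\bar z^{t'}\|_1^2\le C\lambda^4(\mathcal V_t-\mathcal V_{t'}).$$

(c) For all $n$,
$$\Big|\sum_{t\le n}\sum_{p\in P(t)}\langle\theta^t-\theta^p,z^t-x^t\rangle\Big|\le C\lambda^3\rho\,(1+\mathcal V_n).$$

The proof is in Appendix A.2. Write $\bar g^k=\bar G(a^k,y^k)$.

**Theorem 3.3.** There is an absolute constant $C_0$ such that, under Assumption 3.1, the following hold with probability at least $1-\beta/2$. For all $t$, $\|z^t\|_1\le\Lambda$ and $\|\theta^t\|_\infty\le T$. Moreover $\mathcal V_T\le8\lambda^2$, and for all $u\ge0$ with $\|u\|_1\le2$,

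$$\sum_{k=1}^K\langle S(a^k)+\bar g^k,a^k-u\rangle\le C_0\lambda^7. \tag{6}$$

If $S=0$, then for the same $u$ also

$$\sum_{k=1}^K\langle G(\hat a^k),\hat a^k-u\rangle\le C_0\lambda^7. \tag{7}$$

The proof is in Appendix A.3.

### 3.2 Finding the refreshed coordinates

Let $\omega_j^p$ be the power of two in $[1/\phi'(\bar s_j^p),\,2/\phi'(\bar s_j^p))$. The *test vector* of an edge $(p,t)$ has entries

$$v_j=\omega_j^p(\theta_j^t-\theta_j^p).$$

The weights are public, so any signed sum of such entries costs one number per client. Put $\tau_0=\tau/3$. A refreshed coordinate has $|v_j|\ge\tau_0$ on some edge, and we locate it with CountSketch [7].

**Algorithm 2 (Find), for one edge.** For $B=1,2,4,\dots$:

1. Repeat $\lceil C\lambda\rceil$ times: hash the coordinates independently into $B$ buckets, attach independent random signs, and compute the signed sum of $v$ in each bucket.
2. Call $j$ a candidate if its bucket sum has absolute value at least $\tau_0$ in at least one third of the repetitions.
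3. If there are at most $B$ candidates, exchange $\theta_j^t$ and $\theta_j^p$ for each of them and stop.

When $\kappa$ is large, we cannot afford to call Find at every step. Appendix A.4 adds a binary search that skips steps in which little moves.

**Theorem 3.4.** Under Assumption 3.1, Algorithm 1 has an implementation that costs $(d+\sqrt d\,K)\,\lambda^{O(1)}\log(2m)$ bits. With probability at least $1-\beta$, it reproduces the iterates exactly, the conclusions of Theorem 3.3 hold, and the machines learn $\frac1K\sum_{k=1}^Ka^k$. If $\kappa=1$, it takes $O(\lambda K)$ rounds.

### 3.3 Communication complexity

**Theorem 3.5 (Main theorem).** Let Assumption 2.1 hold and let $0<\varepsilon\le L$. There is a protocol with cost

$$\tilde O\Big(d+\frac{\sqrt d\,L}\varepsilon\Big)\text{ bits}$$

that uses $\tilde O(L/\varepsilon)$ rounds and $\tilde O(L/\varepsilon)$ evaluations of each $F_i$, all at points of $Z$. With probability at least $1-\beta$, every machine obtains $\tilde u\in Z$ with $\mathrm{Gap}(\tilde u)\le\varepsilon$. For convex minimization and convex-concave SPPs, the objective error and the duality gap of $\tilde u$, respectively, are also at most $\varepsilon$.

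The proof is in Appendix A.5.

As an example, take logistic regression with features in $[-1,1]^d$ over an $\ell_1$ ball of radius $R$. Lifting the ball to a simplex gives $L\le R^2$. The empirical risk can therefore be minimized to accuracy $R^2/\sqrt d$ with $\tilde O(d)$ bits per client, however the samples are split between the machines.

**Proposition 3.6.** Any protocol that reaches gap $\varepsilon$ on $\Delta_d$ with probability $2/3$ costs $\Omega(d)$ bits, even for constant operators with $M\le20\varepsilon$. This holds for $m\ge2$. For $m\ge3$ it holds even if only the uplink is charged.

*Proof.* Give two machines the operators $-10m\varepsilon\mathbf 1_X$ and $-10m\varepsilon\mathbf 1_Y$, where $X,Y\subseteq\{1,\dots,d\}$. Give the others zero. If $X\cap Y\neq\emptyset$, an $\varepsilon$-solution has mass at least $0.9$ on $X\cap Y$. Sampling a coordinate from it and checking membership costs $O(\log d)$ further bits. Two repetitions decide set disjointness, which needs $\Omega(d)$ bits [11]. If both machines are clients, all other messages can be computed from their uplink messages and the coins. ∎

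## 4 Extension to polytopes and similarity

Let $Z=\{z\ge0:Ez=b\}$ be a nonempty subset of $\Delta_d$ known to all machines. By Hoffman's bound [10], we can scale $(E,b)$ so that

$$\mathrm{dist}_{\ell_1}(z,Z)\le\|Ez-b\|_2\qquad\text{for all }z\ge0. \tag{8}$$

After this scaling, put $\Xi=1+\|E^\top E\|_{\max}$. In this section $\tilde O$ also hides powers of $\log\Xi$.

**Theorem 4.1.** Let $F_0$ be an affine operator that is monotone on $\mathbb R^d$ and known to all machines. Let $M$ bound the coefficients of $F_0$ and the values $\|F\|_\infty$ on $\Delta_d$. Assume one of the following.

(i) All $F_i$ are affine, $F$ is monotone on $\mathbb R^d$, and $F-F_0$ is $\delta$-Lipschitz on $\mathbb R^d$.

(ii) All $F_i$ are defined on $\Delta_d$, and $F-F_0$ is monotone and $\delta$-Lipschitz there.

Then for $0<\varepsilon\le\delta$ there is a protocol with cost

$$\tilde O\Big(d+\frac{\sqrt d\,\delta}\varepsilon\Big)\text{ bits}$$

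and $\tilde O(\delta/\varepsilon)$ evaluations of each $F_i$. With probability at least $1-\beta$ it outputs $\tilde u\in Z$ with $\mathrm{Gap}(\tilde u)\le\varepsilon$.

The proof is in Appendix A.6. Here we bound the number of rounds only by the number of bits. The number of local steps with $F_0$ is polynomial in $M/\varepsilon$, $\delta/\varepsilon$ and $\Xi$, up to logarithms.

Case (ii) with $F_0=0$ extends the bit bound of Theorem 3.5 to nonlinear VIs over transportation, flow and other standard-form polytopes scaled into the simplex. Case (i) with $F_0=F_1$ gives the following result in the model of [2], where the server's broadcasts are free.

**Corollary 4.2.** Let the $F_i$ be affine, let $F$ and $F_1$ be monotone on $\mathbb R^d$, and let $F-F_1$ be $\delta$-Lipschitz. Then $\tilde O(d+\sqrt d\,\delta/\varepsilon)$ uplink bits per client suffice to reach gap $\varepsilon\le\delta$ on $Z$ with probability $1-\beta$.

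This covers the distributed matrix game of [1], with $\delta=\|\frac1m\sum_iA_i-A_1\|_{\max}$. Indeed, the product of two simplices, scaled by $1/2$, lies in a simplex and has $\Xi=O(1)$. The corresponding bound for PAUS is $\tilde O(d\delta/\varepsilon)$ numbers.

## 5 Conclusion

On a high-dimensional simplex, solving a distributed monotone Lipschitz VI costs about as many bits as sending one vector. This holds for nonlinear operators and unrelated local data. For affine problems, similarity to a known operator gives a further saving.

This paper does not determine whether $\delta$ can replace $L$ when $F_1$ is nonlinear, or when $F_1$ is private and both directions are charged. The powers of the logarithms are large and were not optimized, and we make no claim about practical performance.

## A Appendix with missing proofs

### A.1 Proof of Lemma 2.3

(a) Put $p=y/\|y\|_1$, $r=a-y$ and $\mu_j=r_j/p_j$. Each $X_\alpha$ equals $\mu_je_j$ with probability $p_j$. Use primes for the second pair, and let $Y=\max\{\|y\|_1,\|y'\|_1\}$. Then $0\le\mu_j,\mu_j'\le Y$ and $\|p-p'\|_1\le2\|y-y'\|_1/Y$.

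Couple the two indices so that they differ with probability $\|p-p'\|_1/2$. Since $p_j|\mu_j-\mu'_j|\le|r_j-r_j'|+Y|p_j-p_j'|$,

$$\mathbb E\|X_\alpha-X_\alpha'\|_1\le\|r-r'\|_1+2Y\|p-p'\|_1\le\|a-a'\|_1+5\|y-y'\|_1 .$$

Adding $\|y-y'\|_1$ bounds $\mathbb E\|\hat a-\hat a'\|_1$, and $G$ is 1-Lipschitz.

(b) Obtain $\hat a^{(\alpha)}$ from $\hat a$ by replacing $X_\alpha$ with an independent copy. As $\|X_\alpha\|_1\le\rho\|a\|_1$, we have $\|\hat a-\hat a^{(\alpha)}\|_1\le2\rho\|a\|_1/N$. By independence,

$$\mathbb E\langle G(\hat a),\hat a-a\rangle=\frac1N\sum_\alpha\mathbb E\langle G(\hat a)-G(\hat a^{(\alpha)}),X_\alpha-\mathbb EX_\alpha\rangle .$$

The absolute value is at most $4\rho^2\|a\|_1^2/N\le4\|a\|_1^2/K$.

(c) Changing one index changes $\Psi(\hat a)$ by at most $2D\rho\|a\|_1/N$. The bounded differences inequality gives variance proxy $D^2\rho^2\|a\|_1^2/N$. ∎

### A.2 Proof of Lemma 3.2

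Fix a coordinate and a value $\bar s$, with corresponding $\bar\theta$ and $\bar z$. Define

$$r(\theta)=\psi(\theta)-\bar z-\psi'(\bar\theta)(\theta-\bar\theta),\qquad R(\theta)=\int_{\bar\theta}^\theta r .$$

By (2), the quantities $z$, $\phi'$ and $\psi'$ stay within a factor $e^{2\rho}$ of their values at $\bar s$ while $|s-\bar s|\le\rho$. In this range,

$$|r'|\le\frac{C\rho\bar z}{\phi'(\bar s)},\qquad 0\le r\le C\rho^2\bar z,\qquad |R|\le C\rho^3\Big(\bar z+\frac1d\Big). \tag{9}$$

Also, by (3), if $j$ is refreshed at time $n$, then

$$z_j^n+\frac1d\le\frac3{\tau^2}\sum_{p\in P(n)}V_j(z^n,z^p). \tag{10}$$

(a) Join the last refresh of $j$, or time 0, to $t$ by at most $2\lambda$ edges. None of them ends at a refresh of $j$. Hence $|s_j^t-\bar s_j^t|\le2\lambda\tau=\rho/4$.

Since $z_j^t-x_j^t=r(\theta_j^t)$, the bounds on $x^t$ follow from (9). For small $c$ they give

$$e^{-\rho/3}\bar z^t\le x^t\le e^{\rho/4}\bar z^t\le(1+\rho)e^{-\rho/3}\bar z^t .$$

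Averaging over a stage proves admissibility.

(b) Put $U=\mathcal V_t-\mathcal V_{t'}$. A path of at most $2\lambda$ edges, together with (4), gives $\|z^t-z^{t'}\|_1^2\le4\lambda\Lambda U$.

Let $J$ be the set of coordinates refreshed in $(t',t]$. For $j\notin J$, the value $\bar z_j$ does not change and $|x_j^t-x_j^{t'}|\le2|z_j^t-z_j^{t'}|$.

By (a), both $x_j$ and $\bar z_j$ are always within $\rho z_j$ of $z_j$. So for $j\in J$, each of them changes by at most $2|z_j^t-z_j^{t'}|+2\rho z_j^t$. Applying (10) to the last refresh of each $j\in J$ gives $\sum_{j\in J}z_j^t\le6U/\tau^2$. This sum is also at most $\Lambda$. Therefore

$$\Big(\rho\sum_{j\in J}z_j^t\Big)^2\le\frac{6\rho^2\Lambda U}{\tau^2}\le C\lambda^4U,$$

and (b) follows.

(c) Fix $j$. At its refresh times $z_j^t=x_j^t$, so these times contribute nothing. Split the other times in $[1,n]$ into maximal runs of consecutive times. On each run $\bar s_j$ is constant.

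If an edge $(p,t)$ ends in a run, then $|s_j^t-s_j^p|<\tau$. So both endpoints lie in the range of (9). Taylor's formula, (2) and (3) give

$$\big|(\theta_j^t-\theta_j^p)\,r(\theta_j^t)-R(\theta_j^t)+R(\theta_j^p)\big|\le C\rho\Big(\bar z_j+\frac1d\Big)(s_j^t-s_j^p)^2\le C\rho\,V_j(z^t,z^p).$$

The edges of one level that end in a given run form a path, so their $R$-terms telescope. Over all levels, the $R$-terms of a run add up to at most $C\lambda\rho^3(\bar z_j+1/d)$ in absolute value.

Each run follows either a refresh or time 0. By (10), the sum of $\bar z_j+1/d$ over all runs and all coordinates is at most $2+3\mathcal V_n/\tau^2$. The expression in (c) is thus at most

$$C\rho\mathcal V_n+C\lambda\rho^3(2+3\mathcal V_n/\tau^2)\le C\lambda^3\rho(1+\mathcal V_n).\qquad∎$$

### A.3 Proof of Theorem 3.3

**Step 1: sampling noise.** The pair $(a^k,y^k)$ is determined before $\hat a^k$ is drawn. Apply Lemma 2.3(c) conditionally to the functions

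$$G(v)_j,\qquad\langle G(v),a^k\rangle,\qquad\langle G(v),v-a^k\rangle,$$

replacing them by zero if $\|a^k\|_1>\Lambda$. Their Lipschitz constants are at most $1$, $\Lambda$ and $6\Lambda$.

Use Chernoff bounds for single terms and for martingale partial sums, a union bound over $O(dK)$ events, and Lemma 2.3(b). With probability at least $1-\beta/2$, the following holds for every $k$ such that $\|a^0\|_1,\dots,\|a^k\|_1\le\Lambda$, and for all $\|u\|_1\le2$:

$$\|g^k-\bar g^k\|_\infty^2\le\frac{C\lambda^5}K,\qquad \Big|\sum_{l=1}^k\langle g^l-\bar g^l,a^l-u\rangle\Big|+\Big|\sum_{l=1}^k\langle g^l,\hat a^l-a^l\rangle\Big|\le C\lambda^5. \tag{11}$$

We work on this event and prove $\|z^n\|_1\le\Lambda/2$ by induction on $n$. It holds for $n=0$.

**Step 2: a preliminary bound.** Suppose the claim holds before time $n$. Then $\|f^t\|_\infty\le C\gamma\Lambda\le1/4$ for all $t\le n$. Each $\theta^t$ is therefore within $1/2$ of an average of earlier iterates, so $\|\theta^t\|_\infty\le t$. Convexity of $\psi$ and the bound $\psi(\theta+x)\le e^x\psi(\theta)$ give

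$$\|z^n\|_1\le e^{1/2}\Lambda/2\le\Lambda .$$

Hence Lemma 3.2(b) and (11) apply up to time $n$.

**Step 3: descent.** Fix $u\ge0$ with $\|u\|_1\le2$ and put $u'=u+\mathbf 1/(dT)$. Then

$$V(u',z^0)\le3\log(3d)+4+\log T\le3\lambda.$$

For every edge, the three-point identity reads

$$\langle\theta^p-\theta^t,z^t-u'\rangle=V(u',z^p)-V(u',z^t)-V(z^t,z^p).$$

The first two terms on the right telescope along each level. Keeping the final term only on level 0, we get

$$\sum_{t\le n}\sum_{p\in P(t)}\langle\theta^p-\theta^t,z^t-u'\rangle\le3\lambda^2-V(u',z^n)-\mathcal V_n .$$

We make three replacements on the left.

- Replacing $z^t$ by $x^t$ costs at most $Cc(1+\mathcal V_n)$, by Lemma 3.2(c).
- The vector $\sum_p(\theta^p-\theta^t)$ is within $\lambda\zeta$ of $f^t$ in $\ell_\infty$. Replacing it by $f^t$ costs at most $T\lambda\zeta(\Lambda+3)\le Cc$.
- Replacing $u'$ by $u$ costs at most 1.

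Thus

$$\sum_{t\le n}\langle f^t,x^t-u\rangle+V(u',z^n)+\mathcal V_n\le3\lambda^2+1+Cc(1+\mathcal V_n). \tag{12}$$

**Step 4: the reflected terms.** For any sequences with $q^{-1}=q^0$,

$$\sum_{t=1}^n\langle2q^{t-1}-q^{t-2}-q^t,v^t-u\rangle=\sum_{t=1}^{n-1}\langle q^t-q^{t-1},v^{t+1}-v^t\rangle-\langle q^n-q^{n-1},v^n-u\rangle. \tag{13}$$

First take $q^t=S(x^t)/\kappa$ and $v^t=x^t$. By Lemma 3.2(b), the right side is at most $C\lambda^4(1+\mathcal V_n)$ in absolute value.

Next write $n=k\kappa+n'$ with $0\le n'<\kappa$. Apply (13) to the $k$ complete stages, with $q^l=g^l$ and $v^l=a^l$. Averaging Lemma 3.2(b) over times in adjacent stages gives

$$\sum_{l=1}^k\big(\|a^l-a^{l-1}\|_1^2+\|y^l-y^{l-1}\|_1^2\big)\le C\lambda^4\mathcal V_n .$$

By Lemma 2.3(a) and (11), it follows that $\sum_{l\le k}\|g^l-g^{l-1}\|_\infty^2\le C\lambda^5(1+\mathcal V_n)$. So this time the right side of (13) is at most $C\lambda^5(1+\mathcal V_n)$ in absolute value. In the incomplete stage, the $g$-terms of $f^t$ contribute at most $C\gamma\Lambda^2$ in absolute value to (12).

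The function $x\mapsto\langle S(x),x-u\rangle$ is convex, because $S$ is affine and monotone. Apply Jensen's inequality within each stage, and replace $g^l$ by $\bar g^l$ using (11). Let $a'$ be the average of $x^t$ over the incomplete stage, and define

$$\mathcal R_n(u)=\sum_{l=1}^k\langle S(a^l)+\bar g^l,a^l-u\rangle+\frac{n'}\kappa\langle S(a'),a'-u\rangle,$$

omitting the last term if $n'=0$. We have shown that

$$\sum_{t\le n}\langle f^t,x^t-u\rangle\ge\gamma\mathcal R_n(u)-C\gamma\lambda^5(1+\mathcal V_n).$$

Since $\gamma\lambda^5=c$, for small $c$ this and (12) give

$$\gamma\mathcal R_n(u)+V(u',z^n)+\tfrac12\mathcal V_n\le3\lambda^2+2. \tag{14}$$

**Step 5: closing the induction.** Take $u=z^*$. Apply (5) to each complete stage. Apply it also to the admissible pair $(a',a')$, for which $\bar G=G(a')$. This gives $\mathcal R_n(z^*)\ge-C\Lambda^2$, so $\gamma\mathcal R_n(z^*)\ge-1$. By (14),

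$$V(u',z^n)+\tfrac12\mathcal V_n\le4\lambda^2 .$$

Now (4) gives $\|z^n\|_1\le8\lambda^2+6\le\Lambda/2$, which completes the induction.

At $n=T$ we obtain $\mathcal V_T\le8\lambda^2$, and (14) gives (6). When $S=0$, inequality (7) follows from (6) and (11). ∎

### A.4 Proof of Theorem 3.4

Algorithm 1 is determined by its sampling coins. Condition on these coins, assuming the conclusions of Theorem 3.3. All tests below use fresh coins. The protocol aborts if it exceeds the stated cost.

**Exact messages.** Since $\|\theta^t\|_\infty\le T$, we have $1<\phi'(\bar s_j^t)\le T+2$. So the weights $\omega_j^p$ are powers of two in $[1/(4T),1]$. Every local number to be sent is therefore a multiple of $\zeta/(4T)$.

Let $W$ be the least multiple of $\zeta$ with $W\ge16dT^2$. The clients send their numbers modulo $mW$, and the server returns the sum over all machines modulo $mW$. This takes $O(\lambda+\log m)$ bits and reveals the average modulo $W$.

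Every average requested along the true trajectory has absolute value at most $4dT^2$. It is thus recovered exactly, however large the local numbers are.

**Test vectors.** For an edge $(p,t)$, put $D_j=|s_j^t-s_j^p|$. By (2) and Lemma 3.2(a), we have $|v_j|\ge\min\{1,D_j\}/3$. We also have $|v_j|\le6D_j$ whenever $D_j\le1$. In particular, $D_j\ge\tau$ implies $|v_j|\ge\tau_0$.

Let $\nu(v)=\sum_j\min\{1,v_j^2/\tau_0^2\}$. By (3), $\nu(v)\le Cd\,V(z^t,z^p)/\tau^2$. Summing over all edges,

$$\nu_{\rm tot}:=\sum\nu(v)\le\frac{Cd\,\mathcal V_T}{\tau^2}\le\frac{C\lambda^4d}{\rho^2}. \tag{15}$$

The total number of refreshes is at most $\nu_{\rm tot}$.

**Find.** If $|v_j|\ge\tau_0$, at least one of the two signs of $v_j$ makes its bucket sum at least $\tau_0$ in absolute value. So each repetition detects $j$ with probability at least $1/2$, for every $B$.

If $|v_j|\le\tau_0/2$, detection requires one of two events. Either $j$ collides with an entry of size at least $\tau_0$, or the smaller entries in its bucket have a signed sum of size at least $\tau_0/2$. By a union bound and Chebyshev's inequality, this has probability at most $4\nu(v)/B$. That is at most $1/6$ once $B\ge24\nu(v)$.

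At most $4\nu(v)$ entries exceed $\tau_0/2$. By Hoeffding's inequality, Find therefore identifies all $j$ with $D_j\ge\tau$ and stops with $B\le48\nu(v)+1$, except with probability $e^{-3\lambda}$. It uses $O(\lambda(1+\nu(v)))$ numbers and $O(\lambda)$ rounds. The edges ending at the same time are processed in parallel.

**Skipping steps.** Suppose the machines have completed time $t_0$. Without communication, they continue to the end of the stage as if no further coordinate were refreshed. Let $t^*$ be the next true refresh time in this stage, or $\infty$ if there is none. Up to and including $t^*$, the provisional $\theta$-iterates and test vectors are the true ones.

To *test* a time $t$, concatenate the provisional test vectors of all edges ending in $(t_0,t]$. Compute $\lceil C\lambda\rceil$ independent random signed sums of their entries, modulo $W$. Call $t$ *loud* if at least one third of these sums are at distance at least $\tau_0$ from $W\mathbb Z$.

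- If $t\ge t^*$, some entry $v_j$ satisfies $\tau_0\le|v_j|\le2T$. Its two signs give sums whose difference is at distance at least $2\tau_0$ from $W\mathbb Z$. So each sum counts toward loudness with probability at least $1/2$, whatever the entries after $t^*$ are.
- If $t<t^*$ and the total $\nu$ of these edges is at most $1/6$, each sum counts with probability at most $1/6$, by Chebyshev's inequality.

Except with probability $e^{-3\lambda}$, the test is loud in the first case and not loud in the second.

Run a binary search, treating $t_0$ as not loud and the first time after the stage as loud. It finds a loud $t$ whose predecessor is not loud. If $t$ lies beyond the stage, the stage contains no further refresh. Otherwise $t\le t^*$, and the edges ending in $(t_0,t]$ have total $\nu$ greater than $1/6$. In that case the machines run Find on the edges ending at $t$, perform the refreshes, and restart from $t_0=t$.

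There are at most $K+6\nu_{\rm tot}$ searches, each using $O(\lambda^2)$ numbers. There are at most $4\lambda T$ tests and calls to Find in total, so all of them succeed with probability at least $1-\beta/2$.

**Samples and output.** While $\bar s_j$ is constant, $x_j^t$ is a public affine function of $\theta_j^t$. To learn $a_j^k$ exactly, it suffices to exchange the sum of $\theta_j^t$ over each such interval in the stage. All samples together cost at most $NK+\nu_{\rm tot}$ numbers. The final average is obtained in the same way, with at most $d+\nu_{\rm tot}$ numbers.

By (15), the total count of numbers is

$$O\big(\lambda^2(K+\nu_{\rm tot})+NK+d\big)\le\lambda^{O(1)}\big(K+d/\rho^2+\rho^2K^2\big)\le\lambda^{O(1)}\big(d+\sqrt d\,K\big).$$

If $\kappa=1$, each stage has one step and takes $O(\lambda)$ rounds. ∎

### A.5 Proof of Theorem 3.5

Rescale so that $L=1$.

**Step 1: bounding the operator.** Fix $z^\circ\in Z$. One exchange of rounded values, summed by modular arithmetic as above, gives a public vector $q$ with $\|q-F(z^\circ)\|_\infty\le1$. This costs $\tilde O(d)$ bits. The $\ell_1$-diameter of $Z$ is at most 4, so $\|F(z)-q\|_\infty\le5$ on $Z$.

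In each simplex, subtract the smallest entry of $q$ from $q$ and from every $F_i$. This does not change $\langle F(z),u-v\rangle$ for $u,v\in Z$.

Now delete the coordinates with $q_j>10$. For such $j$, and for $j_0$ in the same simplex with $q_{j_0}=0$,

$$F(z)_j>5\ge F(z)_{j_0}\qquad\text{for all }z\in Z. \tag{16}$$

Let $Z'$ be the remaining face. We work in its coordinates, where $\|F\|_\infty\le15$.

**Step 2: passing to the orthant.** For $z>0$, let $\sigma_I(z)$ be the mass of $z$ on the index set $I$ of a simplex. Let $\pi(z)\in Z'$ be obtained by normalizing each of these blocks. Put $\chi(z)=\min\{1,\min_I\sigma_I(z)\}$. For $j\in I$, define

$$65\,G(z)_j=\chi\Big(F(\pi)_j-\sum_{l\in I}\pi_lF(\pi)_l\Big)-(1-\sigma_I)_+ .$$

Define $G_i$ from $F_i$ by the same formula, so that $G$ is the average of the $G_i$.

The expression in large brackets is bounded by 30 and is 17-Lipschitz in $\pi$. The function $\chi$ is 1-Lipschitz, and $\chi(z)\|\pi(z)-\pi(z')\|_1\le2\|z-z'\|_1$. So the right side is bounded by 31 and has Lipschitz constant at most $34+30+1=65$.

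For $u\in Z'$, direct expansion gives

$$65\langle G(z),z-u\rangle=\chi\langle F(\pi),\pi-u\rangle+\sum_I(1-\sigma_I)_+^2\ge\chi\langle F(\pi),\pi-u\rangle+(1-\chi)^2. \tag{17}$$

Let $z^*$ solve the VI on $Z'$. It exists by continuity and compactness. Monotonicity gives $\langle F(\pi),\pi-z^*\rangle\ge0$, so $\langle G(z),z-z^*\rangle\ge0$ for every $z>0$. By Lemma 2.3(b),

$$\langle\bar G(a,y),a-z^*\rangle=\mathbb E\langle G(\hat a),\hat a-z^*\rangle-\mathbb E\langle G(\hat a),\hat a-a\rangle\ge-4\|a\|_1^2/K .$$

Hence Assumption 3.1 holds with $S=0$ and $\kappa=1$.

**Step 3: the output.** The values $\pi^k=\pi(\hat a^k)$ and $\chi_k=\chi(\hat a^k)$ are public. By (7) and (17), for all $u\in Z'$,

$$\sum_{k=1}^K\chi_k\langle F(\pi^k),\pi^k-u\rangle+\sum_{k=1}^K(1-\chi_k)^2\le65C_0\lambda^7 .$$

Let $K$ be the least power of two with $K\ge260C_0\lambda^7/\varepsilon$. Then $K=\tilde O(1/\varepsilon)$.

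Taking $u=z^*$ gives $\sum_k(1-\chi_k)^2\le K/4$. By Cauchy–Schwarz, $\sum_k\chi_k\ge K/2$. Therefore

$$\frac{\sum_k\chi_k\langle F(\pi^k),\pi^k-u\rangle}{\sum_k\chi_k}\le\varepsilon\qquad\text{for all }u\in Z'. \tag{18}$$

By (16), moving mass of $u$ from a deleted coordinate to $j_0$ can only increase the left side. So (18) holds for all $u\in Z$.

Output $\tilde u=\sum_k\chi_k\pi^k/\sum_k\chi_k$. Monotonicity turns (18) into $\mathrm{Gap}(\tilde u)\le\varepsilon$. For minimization and SPPs, the gradient inequalities and Jensen's inequality turn it into the bounds on the objective error and the duality gap. Theorem 3.4 gives the bit and round counts. ∎

### A.6 Proof of Theorem 4.1

Rescale so that $\delta=1/16$, and put $Q=F-F_0$. Fix $z^\circ\in Z$. With $\tilde O(d)$ bits, learn $Q(z^\circ)$ to accuracy $\delta$, and move this constant vector from $Q$ to $F_0$. Now $\|Q\|_\infty\le3\delta$ on $\Delta_d$, and the coefficients of $F_0$ are at most $4M+1$.

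**Step 1: the distributed operator.** In case (i), let $G=Q$. In case (ii), write $\sigma=\|z\|_1$ and $\pi=z/\sigma$, and let

$$G(z)=\sigma\big(Q(\pi)-\langle Q(\pi),\pi\rangle\mathbf 1\big).$$

The bracket is bounded by $6\delta$ and is $5\delta$-Lipschitz in $\pi$, so $G$ is $16\delta$-Lipschitz.

In both cases, $G$ is an average of locally computable operators and satisfies the first part of Assumption 3.1. Put $\tilde F=F_0+G$. For $u\in Z$, the difference $\tilde F(u)-F(u)$ is a multiple of $\mathbf 1$, and $\|\tilde F(u)\|_\infty\le M+1$.

We claim that for $u\in Z$ and admissible $(a,y)$,

$$\langle F_0(a)+\bar G(a,y),a-u\rangle\ge\langle\tilde F(u),a-u\rangle-4\|a\|_1^2/K. \tag{19}$$

In case (i), $\bar G(a,y)=G(a)$, and (19) follows from monotonicity of $F$. In case (ii), monotonicity of $Q$ gives

$$\langle G(z),z-u\rangle=\sigma\langle Q(\pi),\pi-u\rangle\ge\sigma\langle Q(u),\pi-u\rangle=\langle G(u),z-u\rangle .$$

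Take $z=\hat a$ and average. Lemma 2.3(b) and monotonicity of $F_0$ then give (19).

**Step 2: the public operator.** Let $\Omega=K(M+1)^2$ and

$$S(z)=F_0(z)+\Omega E^\top(Ez-b).$$

This operator is affine and monotone. Since $b=Ez^\circ$, we have $\|E^\top b\|_\infty\le\Xi$. So we may take $\kappa$ to be the least power of two with $\kappa\ge4M+1+\Omega\Xi$.

Let $\Pi a$ be an $\ell_1$-nearest point of $Z$ to $a$. For $u\in Z$, define the convex function

$$\Phi_u(a)=\langle\tilde F(u),a-u\rangle+\Omega\|a-\Pi a\|_1^2 .$$

By (8) and (19),

$$\langle S(a)+\bar G(a,y),a-u\rangle\ge\Phi_u(a)-4\|a\|_1^2/K. \tag{20}$$

Also $\Omega x^2-(M+1)x\ge-1/K$ for all real $x$, and $\langle\mathbf 1,\Pi a-u\rangle=0$. Hence

$$\Phi_u(a)\ge\langle F(u),\Pi a-u\rangle-1/K. \tag{21}$$

Taking $u$ to be a solution of (1) in (20) and (21) proves (5). So Assumption 3.1 holds.

**Step 3: the output.** Let $\bar a=\frac1K\sum_{k=1}^Ka^k$ and output $\tilde u=\Pi\bar a$. By (6), (20) and convexity,

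$$\Phi_u(\bar a)\le(C_0\lambda^7+4\Lambda^2)/K\qquad\text{for all }u\in Z.$$

Then (21) gives

$$\mathrm{Gap}(\tilde u)\le(C_0\lambda^7+4\Lambda^2+1)/K .$$

Since $\lambda=O(\log(dK(M+2)\Xi/\beta))$, it suffices to take $K=\tilde O(1/\varepsilon)$. Theorem 3.4 bounds the cost, and undoing the scaling completes the proof. ∎

## References

[1] A. Beznosikov, D. Dvinskikh, D. Bylinkin, A. Semenov, A. Gasnikov. Bregman proximal method for efficient communications under similarity. arXiv:2311.06953.

[2] A. Beznosikov, M. Takáč, A. Gasnikov. Similarity, compression and local steps: three pillars of efficient communications for distributed variational inequalities. arXiv:2302.07615.

[3] A. Beznosikov, G. Scutari, A. Rogozin, A. Gasnikov. Distributed saddle-point problems under similarity. arXiv:2107.10706.

[4] J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC, 2020.

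[5] S. Bubeck, M. B. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.

[6] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

[7] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[8] T. González, C. Guzmán, C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. COLT, 2024.

[9] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Operations Research Letters, 1995.

[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards, 1952.

[11] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM Journal on Discrete Mathematics, 1992.

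[12] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[13] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[14] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.

[15] G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.

[16] Y. T. Lee, S. Vempala. Tutorial on the robust interior point method. Preprint, 2021.

[17] Y. Malitsky, M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM Journal on Optimization, 2020.

[18] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization, 2004.

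[19] A. Rogozin, A. Beznosikov, D. Dvinskikh, D. Kovalev, P. Dvurechensky, A. Gasnikov. Decentralized distributed optimization for saddle point problems. arXiv:2102.07758.

[20] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica, 2000.

[21] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. Journal of Computer and System Sciences, 1999.
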